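# Which Parameters Admit Change-Point Analysis? A U-Statistic Characterization with Optimal High-Dimensional Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change-point procedure for a given parameter should react to that parameter and to nothing else. We determine exactly when this is possible. Let the observations be $q$-dependent, and let their distribution change arbitrarily at unknown times, provided that it persists for at least $\ell$ observations each time. Under a compactness condition, changes in a parameter can be detected if and only if its level sets are separated by U-statistic kernels of order $\lceil \ell/(q+1)\rceil$. If they are, the changes can be counted and located with an error that does not grow with the sample size. If they are not, some changes are invisible at every sample size. For independent data, the required $\ell$ is exactly 2 for the variance and Kendall's tau, 3 for Spearman's rho, 4 for Pearson's correlation, and $p$ for one of $p$ regression coefficients. No finite $\ell$ suffices for the interquartile range. The main tool is a signed moving-window U-statistic that is exactly unbiased wherever the nuisance breaks lie. For densities bounded above and below, the best kernel determines the minimax localization rate of every parameter. In high dimensions we obtain tests, estimators and finite-sample simultaneous confidence intervals under two moments of the kernel, with matching lower bounds.

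## 1 Introduction

In long data sequences, the feature of interest is rarely the only one that changes. The level of a copy-number profile may shift every few probes while the question concerns its dispersion. The volatilities of asset returns may move constantly while the question concerns their correlation. A useful procedure must ignore such nuisance changes.

Let $X_1,\dots,X_n$ take values in a Polish space $\mathcal X$, with marginal laws $P_1,\dots,P_n$ in a family $\mathcal P$. For a parameter $\theta:\mathcal P\to\mathbb R^d$, put $\theta_t=\theta(P_t)$ and suppose that

$$\theta_1=\dots=\theta_{\gamma_1}\ne\theta_{\gamma_1+1}=\dots=\theta_{\gamma_2}\neq\dots\ne\theta_{\gamma_{M_0}+1}=\dots=\theta_n. \tag{1.1}$$

The tasks are (1) to test whether $M_0=0$, (2) to estimate the change points, and (3) to give confidence intervals for them. Model (1.1) does not say that $P_t$ is constant between change points.

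Liu and Liu (2026) treat all three tasks in high dimensions through a two-sample contrast $\mathbb Eh(X,Y)$, where the kernel $h$ selects the parameter. Their analysis takes the observations within a segment to be i.i.d., and this matters. Their variance kernel $y^2-x^2$ also reacts to mean shifts, and no other choice of $h(x,y)$ can repair this. Indeed, the contrast is linear in the law of $X$. If it vanished exactly when two laws share a parameter value, the level sets of the parameter would be convex, and those of the variance are not. Their programme thus raises a basic question: *for which parameters can problem (1.1) be solved, and how much stationarity is needed?*

For testing, Dette, Wu and Zhou (2019) and Mies (2023) allow a nonstationary nuisance when the parameter is a correlation or a smooth function of moments. Their methods estimate the nuisance locally, so it must vary slowly most of the time. Recent methods for U-statistics, moments and distributions (Dehling, Vogel and Wendler, 2026; Luo et al., 2026; Cai, Xu and Zhou, 2026) keep the marginal law, or all the moments involved, constant within segments.

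For estimation and inference, sharp localization rates are known for means (Wang and Samworth, 2018; Verzelen et al., 2023). Fryzlewicz (2024) gives intervals for changes in the median under arbitrary heterogeneity. Both parameters have convex level sets. We know of no necessary and sufficient condition for a general parameter.

This paper gives such a condition, in a model where the nuisance may change every few observations and cannot be estimated. There are three contributions.

1. **A characterization.** We define the *order* of a parameter as the smallest number of arguments that a kernel needs in order to separate its level sets. For $q$-dependent data, a parameter of order $m$ admits change-point analysis if and only if the distribution persists for at least $(m-1)(q+1)+1$ observations at a time. Sufficiency holds when the nuisance breaks and the parameter values are unknown. Necessity holds even when both are known. We compute the order of the standard parameters.

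2. **Optimality of U-statistics.** For densities bounded above and below, the minimax localization error of any parameter is, up to constants, the inverse square of the best margin achieved by a kernel.

3. **High-dimensional testing, estimation and inference.** We give one finite-sample procedure for the three tasks. It allows serial dependence, asynchronous nuisance breaks in all coordinates, and additional drift. We identify the optimal localization rate as a function of the jump vector and the roughness of the nuisance.

Two earlier works are closest. Hao, Niu and Xiao (2023), following Müller and Stadtmüller (1999), estimate a constant noise variance without bias when the mean has segments of length at least two. Our statistic extends theirs to every kernel, to dependent data and to each single time point. Casalaina-Martin et al. (2017) use convex hulls of product measures, and zeros of polynomials, to bound the number of i.i.d. observations that a loss function needs to elicit a parameter. Our notion of order is a relative of theirs and of the degree of Halmos (1946). We also use the convex-hull criterion for testability (Kraft, 1955) and majority votes of the median-of-means type (Lugosi and Mendelson, 2019).

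Section 2 describes the method, Section 3 states the results, and Section 4 concludes. The remaining proofs are in the appendices.

**Notation.** We write $P^mh=\int h\,dP^{\otimes m}$, $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $x_+=\max(x,0)$. The jump at $\gamma_k$ is $\delta^{(k)}=\theta_{\gamma_k+1}-\theta_{\gamma_k}$, with support $\Pi_k$ of size $s_k$. The minimal spacing is $\Delta=\min_k(\gamma_{k+1}-\gamma_k)$, where $\gamma_0=0$ and $\gamma_{M_0+1}=n$. A *run* is a maximal interval on which $P_t$ is constant. Throughout, the data are *$q$-dependent*: $(X_s)_{s\le t}$ is independent of $(X_s)_{s>t+q}$ for every $t$. The dependence may itself change over time.

## 2 Methodology

Fix an integer $m\ge1$ and put

$$r=q+1,\qquad L=(m-1)r+1,\qquad K=mr.$$

Thus $L$ is the shortest length that guarantees $m$ independent observations.

### 2.1 An exactly unbiased moving-window U-statistic

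We wish to estimate $P_t^mh$ for a kernel $h:\mathcal X^m\to\mathbb R$. If the run containing $t$ has length at least $L$, then one of the $L$ windows of length $L$ through $t$ lies inside it. We do not know which one, and averaging over the windows leaves a bias of constant order. We cancel the wrong windows instead.

Let $\mathbf u_s=(s,s+r,\dots,s+(m-1)r)$. Let $\mathbf u_{s,t}$ be obtained from $\mathbf u_s$ by adding one to each entry that is at least $t$. For $L\le t\le n-L+1$, define

$$Z_t(h)=\sum_{s=t-L+1}^{t}h(X_{\mathbf u_s})-\sum_{s=t-L+1}^{t-1}h(X_{\mathbf u_{s,t}}). \tag{2.1}$$

**Proposition 2.1.** *If the run containing $t$ has length at least $L$ and the terms in (2.1) are integrable, then $\mathbb EZ_t(h)=P_t^mh$.*

*Proof.* The observations in each tuple are independent. Choose $s^*$ such that $[s^*,s^*+L-1]$ contains $t$ and lies in the run.

For $s<s^*$, the tuples $\mathbf u_{s,t}$ and $\mathbf u_s$ differ only in entries belonging to $[t,s+L]$. For $s\ge s^*$, the tuples $\mathbf u_{s,t}$ and $\mathbf u_{s+1}$ differ only in entries belonging to $[s,t]$. Both intervals lie in the run, so the paired terms have the same law. All expectations cancel except $\mathbb Eh(X_{\mathbf u_{s^*}})=P_t^mh$. ∎

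For $q=0$ and $h(x,y)=(x-y)^2/2$, we get $Z_t=(X_t-X_{t-1})(X_t-X_{t+1})$. Its circular average over $t$ is the estimator of Hao, Niu and Xiao (2023) for segments of length at least two.

For an arbitrary sequence of laws, the bias is controlled by the *roughness*

$$\rho_t=\sum_{u<t\le v<u+L}H(P_u,P_{u+1})\,H(P_v,P_{v+1}); \tag{2.2}$$

see Lemma A.1. Like the bipower variation of Barndorff-Nielsen and Shephard (2004), it ignores isolated jumps. It vanishes when the run containing $t$ has length at least $L$.

### 2.2 Local votes

For an interval $I$, let $I^\circ$ be $I$ with $K$ points removed at each end. Define

$$T_I(h)=\sum_{t\in I^\circ}Z_t(h),\qquad \xi_I(h)=\operatorname{sign}T_I(h),$$

with $\operatorname{sign}0=1$. We call $\xi_I(h)$ the *vote* of $I$.

Given a bandwidth $G$, form the blocks $I_i=((i-1)G,iG]$ for $i\le n/G$. In each block take $J$ disjoint cells of length $\lfloor G/J\rfloor$. The *majority vote* $V_i(h)$ is the sign of the sum of their votes.

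### 2.3 Testing and initial estimation of multiple change points

From the majority votes we will build an estimate $\hat\theta(I_i)$ with a known accuracy $w$. Flag the index $i$ if

$$\|\hat\theta(I_{i+1})-\hat\theta(I_{i-1})\|_\infty>2w.$$

Let $\hat M_0$ be the number of clusters of consecutive flagged indices. We reject the hypothesis $M_0=0$ if $\hat M_0>0$.

### 2.4 Refinement

Let $i$ be the first index of the $k$-th cluster, and put $\hat a=\hat\theta(I_{i-1})$ and $\hat b=\hat\theta(I_{i+2})$. From $(\hat a,\hat b)$ choose a kernel $h$ and a length $N=\hat N_k$. The kernel should have negative mean before the change and positive mean after it.

Starting after $t_0=(i-1)G$, cut $I_i\cup I_{i+1}$ into as many consecutive cells $S_1,\dots,S_U$ of length $N$ as fit. Set

$$\tilde\gamma_k=t_0+N\,\operatorname*{arg\,min}_{0\le u\le U}\ \sum_{u'=1}^{u}\xi_{S_{u'}}(h). \tag{2.3}$$

Ties are broken arbitrarily, and the output is arbitrary if a step is undefined.

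### 2.5 Projection and confidence intervals in high dimensions

We now make these choices explicit for coordinatewise parameters. Let $X_{t,j}$ be a measurable function of $X_t$, such as one entry or a pair of entries. Suppose that its law belongs to a family $\mathcal P_j$, and that the $j$-th parameter is a functional $\vartheta_j:\mathcal P_j\to[0,1]$ of that law. Let $h_j(\cdot\,;c)$ be a kernel acting on this component, whose mean has the sign of $\vartheta_j-c$.

Given $\alpha\in(0,1/2)$, a moment bound $\sigma$ and a roughness bound $B\ge0$, put

$$J=\lceil6\log(2nd/\alpha)\rceil,\qquad A=320K^2\sigma,\qquad w=A\Big(\sqrt{J/G}+B/G\Big). \tag{2.4}$$

Let $\hat\theta_j(I_i)$ be the largest $c\in\{0,1/G,\dots,1\}$ with $V_i(h_j(\cdot\,;c))=1$, or zero if there is none.

For a vector $\delta\neq0$, define

$$R(\delta,B)=\min\Big\{N>0:\ \sum_j(N|\delta_j|-B)_+^2\ge N\Big\}. \tag{2.5}$$

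The inequality in (2.5) holds for all $N\geq R(\delta,B)$. In the refinement step, take

$$\hat\delta_j=(\hat b_j-\hat a_j)\mathbf 1\{|\hat b_j-\hat a_j|>8w\},\qquad \hat N_k=\max\{4K,\lceil R(\hat\delta/A,B)\rceil\},$$

$$h=\sum_jv_j\,h_j\Big(\cdot\,;\frac{\hat a_j+\hat b_j}2\Big),\qquad v_j=\operatorname{sign}(\hat\delta_j)\,(\hat N_k|\hat\delta_j|-AB)_+.$$

For $B=0$ this projects on the thresholded jump, as in Liu and Liu (2026). For $B>0$ it discounts coordinates whose jump the nuisance could imitate. The confidence intervals are

$$\tilde\gamma_k\pm\hat N_k\lceil2\log(30\hat M_0/\alpha)\rceil,\qquad k=1,\dots,\hat M_0. \tag{2.6}$$

## 3 Theoretical guarantees

### 3.1 Theory for general parameters

Let $\mathcal M_n(\ell,q)$ be the set of $q$-dependent models with marginals in $\mathcal P$ whose runs all have length at least $\ell$. Put $\mathcal P_a=\{P\in\mathcal P:\theta(P)=a\}$.

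**Definition 3.1.** Two values $a\ne b$ of $\theta$ are *$m$-separated* if some bounded Borel kernel $h:\mathcal X^m\to\mathbb R$ satisfies

$$P^mh<0<Q^mh\qquad\text{for all }P\in\mathcal P_a,\ Q\in\mathcal P_b.$$

The *order* of $\theta$ is the least $m$ for which all pairs of distinct values are $m$-separated. It is infinite if there is no such $m$.

**Assumption (A.1).** The family $\mathcal P$ is weakly compact, and $\theta$ is weakly continuous on it.

This allows nonparametric families without any moments.

**Theorem 3.1 (Characterization).** *Suppose that (A.1) holds, and let $m=\lceil\ell/(q+1)\rceil$.*

*(1) Suppose that $\theta$ has order at most $m$. For each $\kappa>0$ there is a constant $C=C(\mathcal P,\theta,\ell,q,\kappa)$ such that, for all $n$ and $\alpha\in(0,1/2)$, one procedure has the following property. In every model of $\mathcal M_n(\ell,q)$ with $\Delta\ge C\log(n/\alpha)$ and $\|\delta^{(k)}\|_\infty\ge\kappa$ for all $k$, there is an event $\mathcal E$ of probability at least $1-\alpha$ on which $\hat M_0=M_0$, and*

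$$\mathbb P\big(\mathcal E,\ |\tilde\gamma_k-\gamma_k|>Cx\big)\le30e^{-x/2},\qquad k\le M_0,\quad x=1,2,\dots$$

*(2) Suppose that $\theta$ has order greater than $m$. Then there are values $a\ne b$ such that, for each multiple $n$ of $K$, one law $\mathbb Q$ on $\mathcal X^n$ has the following property. For every path $(\theta_t)\in\{a,b\}^n$ whose change points are multiples of $K$, the law $\mathbb Q$ is a mixture of models in $\mathcal M_n(\ell,q)$ with that path.*

Part (1) includes $M_0=0$, so it controls the size of the test. In part (2), a test of level $\alpha$ rejects with $\mathbb Q$-probability at most $\alpha$. Its power is therefore at most $\alpha$ against some model with any of these paths, however large $n$ is. Comparing $\gamma_1=K$ with $\gamma_1=n-K$ shows that every estimator has worst-case expected error at least $n/2-K$.

Thus the error is either bounded for each fixed jump size, or of order $n$ for some fixed jump. In part (2) the nuisance changes only on a known grid. Ignorance of the nuisance break times therefore does not cost even one observation of run length.

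The next result shows that kernels also determine the rate.

**Assumption (A.2).** Every $P\in\mathcal P$ has a density with values in $[1/D,D]$ with respect to a probability measure $\nu$.

Define the best margin

$$\eta_m(a,b)=\sup\big\{\eta\ge0:\ \exists h,\ \nu^mh^2\le1,\ P^mh\le-\eta\text{ on }\mathcal P_a,\ P^mh\ge\eta\text{ on }\mathcal P_b\big\}.$$

**Theorem 3.2 (Minimax rate for any parameter).** *Suppose that (A.2) holds. Let $m=\lceil\ell/(q+1)\rceil$, and let $n\ge3K$ be a multiple of $K$. For any two values $a\ne b$,*

$$\inf_{\hat\gamma}\ \sup\ \mathbb E|\hat\gamma-\gamma_1|\ \asymp\ \min\{n,\ \eta_m(a,b)^{-2}\}.$$

*The supremum is over the models in $\mathcal M_n(\ell,q)$ with one change, from $a$ to $b$. The constants depend only on $D$, $\ell$ and $q$.*

### 3.2 Orders of standard parameters

By the order of a functional we mean the supremum of its orders over families satisfying (A.1). We take uniformly bounded supports for functionals built from moments, unique quantiles for those built from quantiles, and continuous margins for rank correlations.

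**Theorem 3.3.** *The following orders are exact.*

| Parameter | Order |
|---|---|
| Mean; quantile; full vector of least-squares coefficients | 1 |
| Variance; covariance; Gini's mean difference; median absolute pairwise difference; Kendall's tau | 2 |
| Spearman's rho | 3 |
| Pearson's correlation | 4 |
| One least-squares coefficient among $p$ | $p$ |
| Interquartile range | $\infty$ |

*For the interquartile range, consider the densities on $[0,1]$ with values in $[1/2,2]$. All values with $|a-b|>C/m$ are $m$-separated, for a universal constant $C$. Some values with $|a-b|=1/\{16\pi(m+1)\}$ are not.*

Parameters that are often treated as interchangeable therefore behave very differently. Among robust measures of scale, the median absolute pairwise difference needs runs of two independent observations, whereas no run length suffices for the interquartile range. A single regression coefficient needs more stationarity than the whole vector, because the other coefficients become part of the nuisance.

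### 3.3 Theory for high-dimensional testing, estimation and inference

We return to Section 2.5. No condition on runs is imposed here. Let $\rho_{t,j}$ be the roughness (2.2) of the $j$-th component.

**Assumption (B.1).** The kernels $h_j(\cdot\,;c)$ have $m$ arguments and are jointly measurable. For all $P\in\mathcal P_j$ and $c\in[0,1]$,
$$\{\vartheta_j(P)-c\}\,P^mh_j(\cdot\,;c)\ge\{\vartheta_j(P)-c\}^2.$$

**Assumption (B.2).** (i) For all $j$, $c$ and $Q_1,\dots,Q_m\in\mathcal P_j$, we have $(Q_1\otimes\dots\otimes Q_m)h_j(\cdot\,;c)^2\le\sigma^2$. (ii) For all $k$, all $(c_j)$ and all times $t_1<\dots<t_m$ with gaps larger than $q$, the covariance matrix of $\big(h_j(X_{t_1,j},\dots,X_{t_m,j};c_j)\big)_{j\in\Pi_k}$ has eigenvalues at most $\sigma^2$.

**Assumption (B.3).** For every $j$ and every interval $I$ with $|I|\le G$, we have $\sum_{t\in I}\rho_{t,j}\le B+|I|/\sqrt G$.

**Assumption (B.4).** We have $G\ge4KJ$, $\Delta\ge4G$, and $\|\delta^{(k)}\|_\infty>10w$ for all $k$.

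If $\vartheta_j(P)=P^mf$, then (B.1) holds with $h_j=f-c$. For the median of $|X-X'|$, take a multiple of $\tfrac12-\mathbf 1\{|x-x'|\le c\}$. This satisfies (B.1) when $|X-X'|$ has a density bounded below on $[0,1]$, and it needs no moments of the data. Assumption (B.2) restricts cross-sectional dependence only on the active sets.

Assumption (B.3) holds with $B=0$ if each component has runs of length at least $L$, even when the joint law changes at every step. It also holds with $B=0$ if every product in (2.2) is at most $L^{-2}G^{-1/2}$. This covers jumps at least $L$ apart on top of a slow drift.

**Theorem 3.4.** *Suppose that (B.1)–(B.4) hold. There is an event $\mathcal E$ of probability at least $1-\alpha$ such that:*

*(1) On $\mathcal E$, $\hat M_0=M_0$.*

*(2) For $k\leq M_0$ and $x=1,2,\dots$, we have $\mathbb P(\mathcal E,\ |\tilde\gamma_k-\gamma_k|>x\hat N_k)\le30e^{-x/2}$. With probability at least $1-2\alpha$, the intervals (2.6) cover all change points simultaneously.*

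*(3) Let $\bar\delta^{(k)}$ be $\delta^{(k)}$ with its entries of size at most $10w$ set to zero. On $\mathcal E$,*
$$\hat N_k\le4K+4A^2R(\bar\delta^{(k)},B).$$
*If $\|\delta^{(k)}\|_2^2\ge200s_kw^2$, then $R(\bar\delta^{(k)},B)\le2R(\delta^{(k)},B)$.*

Note that $R(\delta,0)=\|\delta\|_2^{-2}$. For $B=0$ we thus obtain the detection rate $\sqrt{\log(nd)/G}$ and the localization rate $\|\delta\|_2^{-2}$ that Liu and Liu (2026) state for i.i.d. segments. Here they hold although every coordinate may have of order $n$ nuisance breaks. Two moments replace sub-exponential tails, and the active set need not be recovered.

If $s$ coordinates jump by $\kappa$, then
$$R(\delta,B)\asymp\frac1{s\kappa^2}+\frac B\kappa.$$
Combining coordinates reduces the first term but not the second.

### 3.4 Lower bounds

We now show that both terms are necessary for parameters with a curved level set. Let all coordinates share the same family $\mathcal P_1$ and functional $\vartheta$.

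**Assumption (C.1).** There are a law $Q_0$ and bounded functions $f,g$ such that $(1+zf)Q_0$ and $(1+zg)Q_0$ belong to $\mathcal P_1$ for small $|z|$. The functional $\vartheta$ is continuous along both paths, and for some $c_1,c_2\neq0$, as $z\to0$,
$$\vartheta((1+zg)Q_0)-\vartheta(Q_0)\sim c_1z,\qquad \vartheta((1+zf)Q_0)-\vartheta(Q_0)\sim c_2z^2.$$

For the variance, take $Q_0$ uniform on $\{-1,0,1\}$, $f(x)=x$ and $g(x)=x^2-2/3$.

Let $\mathcal N$ be the set of models with independent entries $X_{t,j}$ that satisfy (B.3) and $\Delta\ge4G$. In these models, (B.2)(i) implies (B.2)(ii).

**Theorem 3.5.** *Suppose that (C.1) holds and $n\ge12G$. There is $c>0$, depending only on $L$ and the objects in (C.1), such that:*

*(1) Let $0<\|\delta\|_\infty\le c$ and $N=\lfloor c\min\{R(\delta,B),G\}\rfloor$. For every estimator, some model in $\mathcal N$ with one change, of jump $\delta$, has $\mathbb P(|\hat\gamma-\gamma_1|\ge N/2)\ge1/4$.*

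*(2) Let $0<\kappa\le c\min\{1,\sqrt{\log(nd/G)/G}+B/G\}$. Consider testing $M_0=0$ against $M_0\ge1$ with $\min_k\|\delta^{(k)}\|_\infty\ge\kappa$. For every test, the two worst-case error probabilities over $\mathcal N$ sum to at least $1/2$.*

Hence the rate $R(\delta,B)$ cannot be improved for any such jump vector, apart from constants and rounding. The signal condition in (B.4) is optimal up to a constant whenever $G\le(nd)^{1-\epsilon}$ for a fixed $\epsilon>0$.

## 4 Summary

U-statistics are both sufficient and necessary for change-point analysis of a general parameter under frequent nuisance changes. One integer, the order of the parameter, gives the exact amount of stationarity required. For regular parameters, that amount already yields the high-dimensional rates of i.i.d. segments.

The results are theoretical and have several limits. The constants are conservative, and the procedure needs upper bounds on $q$, $\sigma$ and $B$. We do not derive a limiting distribution. Serial dependence of infinite range is not covered, and we do not know the exact rate in Theorem 3.2 without (A.2).

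## References

Barndorff-Nielsen, O. E. and Shephard, N. (2004). Power and bipower variation with stochastic volatility and jumps. *J. Financial Econometrics* **2**.

Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.

Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *COLT*. arXiv:1706.01394.

Dehling, H., Vogel, D. and Wendler, M. (2026). First versus full or first versus last: U-statistic change-point tests under fixed and local alternatives. arXiv:2602.16789.

Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. *Statist. Sinica* **29**.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Fryzlewicz, P. (2024). Robust Narrowest Significance Pursuit: inference for multiple change-points in the median. *J. Bus. Econom. Statist.* **42**.

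Graham, B. S. and Powell, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* **80**.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17**.

Hao, N., Niu, Y. S. and Xiao, H. (2023). Equivariant variance estimation for multiple change-point model. *Electron. J. Stat.* **17**. arXiv:2108.09431.

Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2**.

Liu, B. and Liu, Y. (2026). A general U-statistic framework for high-dimensional multiple change-point analysis. arXiv:2607.11256.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.* **19**.

Luo, X., Xu, C., Xu, H., Madrid Padilla, C. M. and Wang, D. (2026). Optimal detection of general moment changes: simultaneous mean and covariance change detection and beyond. arXiv:2609.36594.

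Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *J. Amer. Statist. Assoc.* **118**. arXiv:2212.00447.

Müller, H.-G. and Stadtmüller, U. (1999). Discontinuous versus smooth regression. *Ann. Statist.* **27**.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* **51**.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *J. R. Stat. Soc. B* **80**.

## Appendix A Useful lemmas

The lemmas are proved in Appendix C.

**Lemma A.1 (Bias).** *If $(Q_1\otimes\dots\otimes Q_m)h^2\le\sigma^2$ for all $Q_1,\dots,Q_m\in\mathcal P$, then $|\mathbb EZ_t(h)-P_t^mh|\le2m^2\sigma\rho_t$.*

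**Lemma A.2 (Votes).** *Votes on disjoint intervals depend on mutually independent groups of observations. Moreover:*

*(1) Suppose that $\operatorname{Var}h(X_{t_1},\dots,X_{t_m})\le\tau^2$ whenever $t_1<\dots<t_m$ have gaps larger than $q$, where $\tau>0$. If $\{\mathbb ET_I(h)\}^2\ge160K^3\tau^2|I|$, then $\xi_I(h)=\operatorname{sign}\mathbb ET_I(h)$ with probability at least $0.9$.*

*(2) Suppose that the same variance bound holds, all runs have length at least $L$, and $P_t^mh\ge\eta$ on $I$, where $0<\eta\le\tau$. If $|I|\ge640K^3\tau^2/\eta^2$, then $\xi_I(h)=1$ with probability at least $0.9$. The same holds with signs reversed.*

*(3) If at least $0.9J$ cells of a block each return a given sign with probability at least $0.9$, then the majority vote has that sign with probability at least $1-e^{-J/6}$.*

Let $\mathcal E$ be the event that $\hat\theta(I_i)$ is within $w$ of the true value, in $\ell_\infty$-norm, on every block containing no change point. Let $I_{i_k}$ be the block containing $\gamma_k$.

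**Lemma A.3 (Screening).** *Suppose that $\Delta\ge4G$ and $\|\delta^{(k)}\|_\infty>4w$ for all $k$. Then the blocks with indices $i_k\pm1$ and $i_k\pm2$ exist and contain no change point. On $\mathcal E$, we have $\hat M_0=M_0$, and the $k$-th cluster starts at $i_k-1$ or $i_k$.*

Consider a window containing exactly one change point $\gamma$. Call a fixed pair $(h,N)$ *reliable* if each cell before $\gamma$ votes $-1$, and each cell after $\gamma$ votes $+1$, with probability at least $0.9$.

**Lemma A.4 (Localization).** *Let $x\ge1$ be an integer.*

*(1) For a reliable pair, the estimator (2.3) on that window satisfies $\mathbb P(|\tilde\gamma-\gamma|>xN)\le15e^{-x/2}$.*

*(2) Assume the conditions of Lemma A.3. Suppose that the pair chosen from $(\hat a,\hat b)$ is reliable whenever $\hat a$ and $\hat b$ are within $w$ of the true values. Then $\mathbb P(\mathcal E,\ |\tilde\gamma_k-\gamma_k|>x\hat N_k)\le30e^{-x/2}$.*

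**Lemma A.5 (Duality).** *Assume (A.1). Let $\mathcal C_a$ be the set of mixtures $\int P^m\,\pi(dP)$, where $\pi$ is a probability measure on $\mathcal P_a$. Then $a$ and $b$ are $m$-separated if and only if $\mathcal C_a\cap\mathcal C_b=\emptyset$. In that case the kernel can be chosen continuous.*

## Appendix B Proofs of main results

### B.1 Proof of Theorem 3.1

The choice of $m$ gives $L\le\ell\le K$. All norms in this proof are $\ell_\infty$-norms.

**Proof of (1). Step 1: finitely many kernels suffice.** We claim that for each $\zeta>0$ there are $\epsilon(\zeta)\in(0,1]$ and a finite set $\mathcal H_\zeta$ of kernels bounded by one, with the following property. For any values $a,b$ with $\|a-b\|\ge\zeta$, some $h\in\mathcal H_\zeta$ satisfies

$$P^mh\le-\epsilon(\zeta)\ \text{ if }\|\theta(P)-a\|\le\epsilon(\zeta),\qquad P^mh\ge\epsilon(\zeta)\ \text{ if }\|\theta(P)-b\|\le\epsilon(\zeta). \tag{B1}$$

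For a given pair, Lemma A.5 provides a continuous separating kernel, which we scale to be bounded by one. The maps $P\mapsto P^mh$ and $\theta$ are continuous on the compact set $\mathcal P$. Hence there is $\epsilon_{ab}\in(0,1]$ such that $P^mh\le-\epsilon_{ab}$ when $\|\theta(P)-a\|\le2\epsilon_{ab}$, and $P^mh\ge\epsilon_{ab}$ when $\|\theta(P)-b\|\le2\epsilon_{ab}$.

The set of pairs of values with $\|a-b\|\ge\zeta$ is compact. Cover it by finitely many open balls with centres $(a,b)$ and radii $\epsilon_{ab}$. Their kernels and the smallest radius satisfy (B1).

**Step 2: block estimates.** Put $w=\min\{\kappa/5,\epsilon(\kappa/2)\}$ and $\epsilon'=\epsilon(w)$. We may assume that $\mathcal H_w$ is nonempty. Take

$$J=\lceil6\log(n|\mathcal H_w|/\alpha)\rceil,\qquad G=J\lceil640K^3/\epsilon'^2\rceil.$$

Call a value $a'$ *compatible* with $I_i$ if $V_i(h)=-1$ for every $h\in\mathcal H_w$ that satisfies $P^mh\le-\epsilon'$ throughout $\mathcal P_{a'}$. Let $\hat\theta(I_i)$ be any compatible value, chosen as a function of these finitely many votes.

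Consider a block without a change point, with true value $a$. Consider also a kernel $h\in\mathcal H_w$ with $P^mh\le-\epsilon'$ throughout $\mathcal P_a$, or with $P^mh\ge\epsilon'$ throughout $\mathcal P_a$. By Lemma A.2 and a union bound, with probability at least $1-\alpha$ all such majority votes have the corresponding sign.

On this event $a$ is compatible. A value $a'$ with $\|a'-a\|\ge w$ is not, by (B1) applied to $(a',a)$. Hence $\mathbb P(\mathcal E)\ge1-\alpha$.

**Step 3: counting and localization.** For $C$ large we have $\Delta\ge4G$, and the jumps exceed $4w$. Lemma A.3 gives $\hat M_0=M_0$ on $\mathcal E$.

If $\hat a$ and $\hat b$ are within $w$ of the true values $a$ and $b$, then $\|\hat a-\hat b\|\ge\kappa/2$. Choose the kernel in $\mathcal H_{\kappa/2}$ that (B1) assigns to $(\hat a,\hat b)$. Since $w\le\epsilon(\kappa/2)$, it has margin $\epsilon(\kappa/2)$ on $\mathcal P_a$ and on $\mathcal P_b$. With $N=\lceil640K^3/\epsilon(\kappa/2)^2\rceil$, the pair is reliable by Lemma A.2(2). Lemma A.4(2) completes the proof.

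**Proof of (2).** Take values $a\ne b$ that are not $m$-separated. By Lemma A.5 there are priors $\pi_a$ on $\mathcal P_a$ and $\pi_b$ on $\mathcal P_b$ with

$$\int P^m\,\pi_a(dP)=\int P^m\,\pi_b(dP). \tag{B2}$$

Fix a path, and generate consecutive stretches of length $K$ independently as follows. Draw $P$ from $\pi_a$ or $\pi_b$, as the path prescribes. Draw $m$ independent observations from $P$, and repeat each of them $r$ times.

Given the drawn laws, the sequence is $q$-dependent, has the prescribed path, and has runs of length at least $K\ge\ell$. By (B2), its unconditional law does not depend on the path. ∎

### B.2 Proof of Theorem 3.2

Write $\eta=\eta_m(a,b)$. By Jensen's inequality and (A.2), $\eta^2\le D^m$.

**Upper bound.** The bound $n$ is trivial. If $\eta>0$, take $h$ with $\nu^mh^2\le1$ and margin $\eta/2$. Its second moment under any product of laws from $\mathcal P$ is at most $D^m$. By Lemma A.2(2), the pair $(h,N)$ is reliable for $N=\lceil2560K^3D^m/\eta^2\rceil$. Lemma A.4(1), applied to the window $(0,n]$, gives $\mathbb E|\tilde\gamma-\gamma_1|\le CN$.

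**Lower bound.** Let $\chi$ be the distance in $L^2(\nu^m)$ between the convex hulls of the densities of $\{P^m:P\in\mathcal P_a\}$ and $\{Q^m:Q\in\mathcal P_b\}$.

If $\chi>0$, normalize the element of least norm in the closure of the difference of the hulls. This gives a unit vector $g$ with $Q^mg-P^mg\ge\chi$ for all such $P$ and $Q$. Since $|P^mg|\le D^m$ on $\mathcal P$, subtracting a constant gives a kernel with margin $\chi/2$ and norm at most $2D^m$. Hence $\chi\le4D^m\eta$, which also holds if $\chi=0$.

Choose finite mixtures $\mu_a,\mu_b$ in the two hulls with squared distance at most $\chi^2+1/n$. Their densities are at least $D^{-m}$, so

$$\mathrm{KL}(\mu_a,\mu_b)\le D^m(16D^{2m}\eta^2+1/n).$$

Use their mixing weights as $\pi_a,\pi_b$ in the construction of Appendix B.1. Place the change at $K$ or at $K(1+N)$, where $N=\min\{n/K-2,\lceil\eta^{-2}\rceil\}$. The two resulting laws differ on $N$ independent stretches, so their divergence is at most a constant $C$.

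By the Bretagnolle–Huber inequality, the errors of any test between them sum to at least $e^{-C}/2$. The minimax risk is therefore at least $e^{-C}KN/8$. Finally, $KN\ge\min\{n/3,\eta^{-2}\}$. ∎

### B.3 Proof of Theorem 3.3

**Upper bounds.** Let $c=(a+b)/2$, and take $a<b$ in the scalar cases.

If $\theta(P)=P^mf$, use $f-c$. This covers the mean ($m=1$), the variance, covariance, Gini's mean difference and Kendall's tau ($m=2$), and Spearman's rho ($m=3$). For a $\tau$-quantile use $\tau-\mathbf 1\{x\le c\}$. For the median absolute pairwise difference use $\frac12-\mathbf 1\{|x-x'|\le c\}$.

For Pearson's correlation with $a=-b$, use the covariance. Otherwise choose $c'$ strictly between $a^2$ and $b^2$. Then $\operatorname{cov}(X,Y)^2-c'\operatorname{var}(X)\operatorname{var}(Y)$ has the form $P^4h$, and one of $\pm h$ separates the two values.

For regression, let $\Sigma=\mathbb EWW^\top$ and $\beta=\Sigma^{-1}\mathbb EWY$. The kernel $(b-a)^\top W(Y-W^\top c)$ has mean $\mp\frac12(b-a)^\top\Sigma(b-a)$ at $\beta=a$ and $\beta=b$. For one coefficient, Cramer's rule writes $(\beta_1-c)\det\Sigma$ as a polynomial of degree $p$ in expectations, and hence as $P^ph$. Determinants play a similar role for panel data in Graham and Powell (2012).

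**Lower bounds.** Let $F_z=(1-z)F_0+zF_1$. For any kernel, $z\mapsto F_z^mh$ is a polynomial of degree at most $m$. So if $\theta(F_z)$ takes the values $a$ and $b$ alternately at $m+2$ points, these values are not $m$-separated.

If $\theta(F_z)-c$ is continuous and changes sign $m+1$ times, this applies to the values $c\pm\epsilon$ for small $\epsilon$. Thus the order is at least the number of sign changes along any segment.

*Order 2.* Take $F_0$ uniform on $[0,1]$ and $F_1$ uniform on $[1,2]$. Each listed measure of scale is equal at the endpoints and larger at $z=1/2$. For the uniform laws on $[0,1]^2$ and $[1,2]^2$, the covariance is $z(1-z)$ and Kendall's tau is $2z(1-z)$. Each case gives two sign changes.

*Spearman's rho.* Let $f(x)=\sin2\pi x$. Choose $e_\pm$ in the span of $1,x,f$ such that, with integrals over $[0,1]$,
$$\int e_\pm=0,\qquad \int xe_\pm=\pm\epsilon,\qquad \int fe_\pm=1.$$
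These functions are bounded uniformly in $\epsilon\le1$. For small $\epsilon$ and $|z|\le2\epsilon$,
$$1+z\{f'(x)+f'(y)+e_+(x)e_-(y)\}$$
is a density on $[0,1]^2$. Both margins have distribution function $\Psi(x)=x+zf(x)$.

The density equals $\Psi'(x)\Psi'(y)-z^2f'(x)f'(y)+ze_+(x)e_-(y)$. Spearman's rho is its integral against $12\{\Psi(x)-\frac12\}\{\Psi(y)-\frac12\}$. The first two terms contribute zero, because $\int(\Psi-\frac12)\Psi'=\int(\Psi-\frac12)f'=0$. The last gives $12z(z^2-\epsilon^2)$, which changes sign three times.

*Pearson's correlation.* Let $u=(1,0.1)^\top$, $u'=(0.1,1)^\top$ and $e=(1,1)^\top$. Take $F_0$ uniform on $\{\pm u\}$ and $F_1$ uniform on $\{\sqrt\lambda e\pm u'\}$. The covariance matrix of $F_z$ is
$$(1-z)uu^\top+zu'u'^\top+\lambda z(1-z)ee^\top.$$
The correlation is one at $z=0$ and $z=1$. As $\lambda\to\infty$, it tends to one at $z=1/2$, and to $1.1/\sqrt{2.02}<0.8$ at $z=1/\lambda$ and $z=1-1/\lambda$. For large $\lambda$ it crosses $0.9$ four times.

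*One regression coefficient.* Fix distinct $z_1,\dots,z_p\in(0,1)$. By partial fractions there are $u\in\mathbb R^p$ and $c$ with
$$\sum_{j=1}^p\frac{u_j}{1+jz}-c=\prod_{j=1}^p\frac{z-z_j}{1+jz}.$$
For $z\in\{0,1\}$, let the $W_j$ be independent and uniform on $\{\pm\sqrt{1+jz}\}$, and let $Y=\sum_ju_jW_j/(1+jz)$. Along the whole segment, $\Sigma=\operatorname{diag}(1+jz)$ and $\mathbb EWY=u$. Hence $\sum_j\beta_j-c$ changes sign $p$ times. This sum is the first coefficient for the regressors $(W_1,W_2-W_1,\dots,W_p-W_1)$.

*Interquartile range.* Put $\omega=16\pi(m+1)$, and start from the law with quantile function
$$y+\frac{\sin\{\omega(y-3/4)\}}{2\omega}\,\mathbf 1\{|y-3/4|\le1/16\}.$$
Add $z(\mathbf 1_{[0,1/8]}-\mathbf 1_{[7/8,1]})$ to its density, where $|z|\le1/2$. The density stays in $[1/2,2]$, and the distribution function increases by $z/8$ on $[1/8,7/8]$. The interquartile range is therefore $\frac12-\sin\{2\pi(m+1)z\}/(2\omega)$. It takes the values $\frac12\pm1/(2\omega)$ alternately at $2m+2$ points, so these are not $m$-separated.

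For the converse, the interquartile range of a distribution function $F$ in this family is $\int_0^1\mathbf 1\{1/4<F(x)<3/4\}\,dx$. By Jackson's theorem, a function of variation $V$ on $[0,1]$ is within $C'V/m$ in $L^1$ of a polynomial of degree at most $m$ (DeVore and Lorentz, 1993, Chapter 7). Let $\phi$ be such a polynomial for $\mathbf 1_{(1/4,3/4)}$.

Since the density is at least $1/2$, the functional $\int_0^1\phi(F(x))\,dx$ is within $4C'/m$ of the interquartile range. It has the form $P^mf$ with $f$ bounded, because $\int_0^1F^k=\mathbb E(1-\max_{i\le k}X_i)$. So $f-(a+b)/2$ separates any values with $b-a>8C'/m$. ∎

### B.4 Proof of Theorem 3.4

Assumptions (B.1) and (B.2) imply $\sigma\ge1/2$. Hence $A\ge160$ and $w\ge2/G$. Also, $|I^\circ|\ge|I|/2$ whenever $|I|\ge4K$.

**Proof of (1).** Fix a block without a change point and a coordinate $j$ with value $a_j$. Fix a grid point $c$ with $|c-a_j|\ge w/2$. The cell length $g=\lfloor G/J\rfloor$ satisfies $g\ge4K$ and $g\ge G/(2J)$.

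By (B.3) and Markov's inequality, at least $0.9J$ cells have total roughness at most $10(B+\sqrt G)/J$. On such a cell $I$, (B.1) and Lemma A.1 give

$$\operatorname{sign}(a_j-c)\,\mathbb ET_I(h_j(\cdot\,;c))\ge\frac{gw}4-40K^2\sigma g\Big(\frac BG+\frac1{\sqrt G}\Big)\ge\frac{gw}8.$$

Since $gw^2\ge A^2/2\ge64\cdot160K^3\sigma^2$, Lemma A.2(1) applies. By Lemma A.2(3), the majority vote equals $\operatorname{sign}(a_j-c)$ except with probability $e^{-J/6}\le\alpha/(2nd)$.

There are at most $2nd$ choices of block, coordinate and grid point. If all these votes are correct, then $a_j-w/2-1/G\le\hat\theta_j(I_i)\le a_j+w/2$. Hence $\mathbb P(\mathcal E)\ge1-\alpha$, and Lemma A.3 gives (1).

**Proof of (2).** Write $\delta=\delta^{(k)}=b-a$ and $N=\hat N_k$. Fix $\hat a$ and $\hat b$ within $w$ of $a$ and $b$. Then $\hat\delta$ is supported in $\Pi_k$.

By (B.4), some coordinate has $|\hat\delta_j|>8w$. For it, $G|\hat\delta_j|/A-B\ge\sqrt G$, so $N\le G$. By (2.5), $\|v\|_2^2\ge A^2N$.

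Put $c_j=(\hat a_j+\hat b_j)/2$. If $\hat\delta_j\ne0$, then $\operatorname{sign}(\hat\delta_j)(b_j-c_j)\ge|\hat\delta_j|/2-w$. For a cell $I$ after the change, (B.1), (B.3) and Lemma A.1 therefore give

$$\operatorname{sign}(\hat\delta_j)\,\mathbb ET_I(h_j(\cdot\,;c_j))\ge|I^\circ|\Big(\frac{|\hat\delta_j|}2-w-\frac{2m^2\sigma}{\sqrt G}\Big)-2m^2\sigma B\ge\frac{N|\hat\delta_j|-AB}8.$$

The last step uses $2m^2\sigma/\sqrt G\le w<|\hat\delta_j|/8$. Multiplying by $|v_j|$ and summing gives $\mathbb ET_I(h)\ge\|v\|_2^2/8$. In the same way, $\mathbb ET_I(h)\le-\|v\|_2^2/8$ for a cell before the change.

By (B.2)(ii), we may take $\tau=\sigma\|v\|_2$ in Lemma A.2(1). Its condition holds because $\|v\|_2^2\ge A^2N\ge64\cdot160K^3\sigma^2N$. So $(h,N)$ is reliable, and Lemma A.4(2) gives the tail bound. A union bound over $k$, with $x=\lceil2\log(30M_0/\alpha)\rceil$, gives the coverage.

**Proof of (3).** For $\lambda\ge1$ we have $(\lambda x-B)_+\ge\lambda(x-B)_+$. It follows that $R(\delta/\lambda,B)\le\lambda^2R(\delta,B)$. On $\mathcal E$, we have $|\hat\delta_j|\ge|\bar\delta_j|/2$ for all $j$. Hence

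$$R(\hat\delta/A,B)\le R(\bar\delta/(2A),B)\le4A^2R(\bar\delta,B),$$

which gives the bound on $\hat N_k$.

Now suppose that $\|\delta\|_2^2\ge200s_kw^2$. The entries larger than $10w$ then carry at least half of $\|\delta\|_2^2$. Put $N=R(\delta,B)$. The ratio $(N|\delta_j|-B)_+^2/\delta_j^2$ is nondecreasing in $|\delta_j|$, so these entries contribute at least $N/2$ to the sum in (2.5). Replacing $N$ by $2N$ multiplies their contribution by at least four. Thus $R(\bar\delta,B)\le2N$. ∎

### B.5 Proof of Theorem 3.5

We hide a change behind a random nuisance, as Wang et al. (2008) do for variance estimation. Suppose that $c_2<0$; otherwise exchange "low" and "high" below. Put $a=\vartheta(Q_0)$.

By (C.1) and the intermediate value theorem, for small $x>0$ there are laws $Q_x$, $Q_x^+$ and $Q_x^-$ with parameter $a-x$ such that

$$\Big\|\frac{dQ_x}{dQ_0}-1\Big\|_\infty\le C_1x,\qquad \Big\|\frac{dQ_x^\pm}{dQ_0}-1\Big\|_\infty\le C_1\sqrt x.$$

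Moreover, $Q_0$ is a convex combination of $Q_x^+$ and $Q_x^-$. To *hide* an entry, draw its law from $Q_x^\pm$ with these weights, independently of everything else. The entry then has parameter $a-x$ but unconditional law $Q_0$. Any coordinate that uses only these four laws has $\rho_{t,j}\le C_2x$.

**Proof of (1).** We may assume $N\ge1$. Consider the locations $\gamma_1=4G$ and $\gamma_1=4G+N$. Give coordinate $j$ the law $Q_0$ on its high side and $Q_{|\delta_j|}$ on its low side.

If $C_2N|\delta_j|\le B$, hide the low entries of coordinate $j$ that lie in $(4G,4G+N]$. Its roughness vanishes outside that interval and totals at most $B$. The other coordinates have one break and zero roughness. So all these models lie in $\mathcal N$.

The two mixtures differ only on that interval, and only in the coordinates $\mathcal J=\{j:C_2N|\delta_j|>B\}$. Their divergence is at most $C_3N\sum_{j\in\mathcal J}\delta_j^2$.

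Put $N'=N/(2c)$, which is smaller than $R(\delta,B)$. If $c\le1/(4C_2)$, then $N'|\delta_j|>2B$ on $\mathcal J$. By (2.5),

$$\frac{N'^2}4\sum_{j\in\mathcal J}\delta_j^2\le\sum_j(N'|\delta_j|-B)_+^2<N'.$$

The divergence is therefore at most $8C_3c\le1/2$ for small $c$. By Pinsker's inequality, the total variation distance is at most $1/2$. The events $\{|\hat\gamma-\gamma_1|<N/2\}$ for the two locations are disjoint, so one of them fails with probability at least $1/4$ under its mixture. The same then holds for some model in that mixture.

**Proof of (2).** Under the null, let all entries have law $Q_0$. If $\kappa\le2cB/G$, hide the first $4G$ entries of one coordinate, with $x=\kappa$. Assumption (B.3) holds for small $c$, and the mixture equals the null law.

Otherwise $\kappa^2\le4c^2(\log y)/G$, where $y=nd/G$. Choose uniformly one coordinate and one interval $(4Gi,4G(i+1)]$ with $1\le i\le\lfloor n/(4G)\rfloor-2$. Give these entries the law $Q_\kappa$. There are at least $y/16$ choices, and they involve disjoint sets of entries. The chi-square divergence of the mixture from the null is thus at most

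$$\frac{16}y\big\{(1+C_1^2\kappa^2)^{4G}-1\big\}\le\frac{16}y\big(y^{16C_1^2c^2}-1\big)\le256C_1^2c^2\le1$$

for small $c$. The total variation distance is again at most $1/2$. ∎

## Appendix C Proofs of useful lemmas

### C.1 Proof of Lemma A.1

Put $t_*=t-L+1$ and $\varepsilon_u=H(P_u,P_{u+1})$. Let $s,s'\in[t_*,t]$ with $s'\le s+1$. Define $\Phi(s,s')$ as the integral of $h$ against the product measure whose factor $i\in\{0,\dots,m-1\}$ is

$$P_{s+ir}\ \text{ if }s+ir<t,\qquad P_{s'+ir}\ \text{ if }s'+ir>t,\qquad P_t\ \text{ otherwise}.$$

The first two cases exclude each other. We have

$$\Phi(s,s)=\mathbb Eh(X_{\mathbf u_s}),\qquad \Phi(s,s+1)=\mathbb Eh(X_{\mathbf u_{s,t}}),\qquad \Phi(t,t_*)=P_t^mh.$$

Telescoping first in $s'$ and then in $s$ gives

$$P_t^mh-\mathbb EZ_t(h)=\sum_{t_*\le s'\le s<t}\big\{\Phi(s,s'+1)-\Phi(s+1,s'+1)-\Phi(s,s')+\Phi(s+1,s')\big\}.$$

Fix $s'\le s$. Increasing $s$ by one affects only the factors $i$ with $s+ir<t$, and changes $P_{s+ir}$ to $P_{s+ir+1}$. Increasing $s'$ by one affects only the factors $j$ with $s'+jr\ge t$, and changes $P_{s'+jr}$ to $P_{s'+jr+1}$. These two groups are disjoint.

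The summand is therefore the integral of $h$ against $(\lambda-\lambda')\otimes(\mu'-\mu)$ and a power of $P_t$. Here $\lambda,\lambda'$ are the two products over the first group, and $\mu,\mu'$ are those over the second.

For densities, $|\lambda-\lambda'|\le|\sqrt\lambda-\sqrt{\lambda'}|\sqrt{2(\lambda+\lambda')}$. By the Cauchy–Schwarz inequality, the summand is at most, in absolute value,

$$4\sigma H(\lambda,\lambda')H(\mu,\mu')\le4\sigma\sum_{i}\sum_j\varepsilon_{s+ir}\,\varepsilon_{s'+jr},$$

where $i$ and $j$ range over the two groups. In each term $i<j$, and the indices $u=s+ir$ and $v=s'+jr$ satisfy $u<t\le v<u+L$. A given pair $(u,v)$ arises at most $\binom m2$ times, since $(i,j)$ then determines $(s,s')$. Summing proves the lemma. ∎

### C.2 Proof of Lemma A.2

The variable $Z_t(h)$ uses only $X_{t-L+1},\dots,X_{t+L-1}$. Since $K=L+q$, the sum $T_I(h)$ uses only observations in $I$, and omits the first and last $q+1$ of them. This gives the independence.

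Each $Z_t$ has $2L-1$ terms, so $\operatorname{Var}Z_t\le4K^2\tau^2$. Also, $Z_t$ and $Z_{t'}$ are independent when $|t-t'|\ge2K$. Hence $\operatorname{Var}T_I(h)\le16K^3\tau^2|I|$, and Chebyshev's inequality gives (1).

In (2) we have $|I|\ge4K$. Proposition 2.1 then gives $\mathbb ET_I(h)\ge\eta|I|/2$, and (1) applies.

In (3), the expected fraction of correct votes is at least $0.81$. By Hoeffding's inequality, the fraction is at most $1/2$ with probability at most $\exp(-2\cdot0.31^2J)\le e^{-J/6}$. ∎

### C.3 Proof of Lemma A.3

The spacing condition gives $i_1\ge4$, $i_{k+1}-i_k\ge4$ and $(i_{M_0}+3)G\le n$. This proves the first claim.

On $\mathcal E$, an index $i$ is not flagged if $I_{i-1}\cup I_i\cup I_{i+1}$ contains no change point. The index $i_k$ is flagged, because the estimated difference exceeds $4w-2w$. The flagged indices near $\gamma_k$ thus form a subset of $\{i_k-1,i_k,i_k+1\}$ containing $i_k$. These subsets are intervals, and no two of them are adjacent. ∎

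### C.4 Proof of Lemma A.4

Let $u_0=\lfloor(\gamma-t_0)/N\rfloor$, and let $\hat u$ be the minimizer in (2.3). Cells with $u\le u_0$ lie before the change, so their votes satisfy $\mathbb E3^{\xi}\le0.6$. Cells with $u\ge u_0+2$ lie after it, so $\mathbb E3^{-\xi}\le0.6$. For the remaining cell, $\mathbb E3^{-\xi}\le3$.

Let $y\ge1$. If $\hat u=u_0-y$, the $y$ votes ending at $u_0$ have a nonnegative sum. By independence and Markov's inequality, this has probability at most $0.6^y$. Similarly, $\mathbb P(\hat u=u_0+y)\le5\cdot0.6^y$. Therefore

$$\mathbb P(|\tilde\gamma-\gamma|>xN)\le\mathbb P(|\hat u-u_0|\ge x)\le15\cdot0.6^x\le15e^{-x/2}.$$

For (2), fix $i\in\{i_k-1,i_k\}$ and run the refinement at this nonrandom index. The estimates from $I_{i-1}$ and $I_{i+2}$ are independent of the observations used by the votes in $I_i\cup I_{i+1}$. Condition on these estimates, and apply (1) when both are within $w$ of the true values.

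On $\mathcal E$ they are that accurate, and by Lemma A.3 the procedure uses one of the two indices. Adding the two bounds proves (2). ∎

### C.5 Proof of Lemma A.5

A separating kernel has negative integral under every member of $\mathcal C_a$ and positive integral under every member of $\mathcal C_b$. So the two sets are disjoint.

Conversely, give the finite signed measures on $\mathcal X^m$ the weak topology induced by the bounded continuous functions. This space is Hausdorff and locally convex, and its dual consists of those functions. The set $\mathcal P_a$ is compact and metrizable, so the priors on it form a weakly compact set. The map $\pi\mapsto\int P^m\,\pi(dP)$ is continuous and affine. Hence $\mathcal C_a$ is compact and convex, and so is $\mathcal C_b$.

If they are disjoint, the Hahn–Banach theorem gives a bounded continuous $h$ with $\max_{\mu\in\mathcal C_a}\mu h<\min_{\mu\in\mathcal C_b}\mu h$. Subtracting a constant gives the required kernel. ∎
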